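\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pk}{\mathcal{P}}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\relu{ReLU}
\DeclareMathOperator\sig{sig}

\title{Generative sensing with infinite dimensional hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generative networks are widely used as priors for inverse problems whose unknown is a function. The available guarantees of exact recovery from coherence based samples, however, assume a piecewise linear network whose range spans a finite dimensional space. This excludes coordinate networks and neural operators. We prove exact and stable recovery for networks whose hidden layers are functions, for all weights and uniformly over all signals. For ReLU hidden layers the number of measurements is of order $\mu^2(k+r)(d\log w+\log\ell)$. Here $\mu$ is the coherence, $k$ the latent dimension, $d$ the depth, $w$ the number of channels, $r$ the rank of the nonlocal part and $\ell$ an effective bandwidth. A lower bound shows that this order cannot be improved. The same rate holds with a sigmoid output, with no restriction on saturation, which answers a question of Scott, Plan and Y{\i}lmaz. Non-unitary operators are allowed, and so are GELU and SiLU hidden layers, at a cost polynomial in the size of the architecture.
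\end{abstract}

\maketitle

\section{Introduction}
In imaging and scientific computing one often has to reconstruct a function from a few of its coefficients. Compressed sensing \cite{CRT,Donoho} makes this possible for sparse signals. Following Bora et al.\ \cite{Bora}, sparsity can be replaced by the assumption that the signal is close to the range $R(G)$ of a generative network $G$. For subsampled unitary matrices, the number of measurements then depends on the local coherence between that range and the rows of the matrix \cite{Berk22,Berk23,CS4ML}.

Angella, Pastore and Santacesaria \cite{APS} brought this theory to $\ell^2(\N)$. They consider a ReLU network with latent dimension $k$ and hidden widths $k\le k_1\le\dots\le k_d$, followed by a linear map into $\ell^2(\N)$. Their main theorem gives stable recovery from
\begin{equation}\label{eq:old}
m\ge 16\mu^2\Big[2kd\log\frac{2ek_d}{k}+\log\frac{4k}{\varepsilon}\Big]
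\end{equation}
random coefficients, where $\mu$ is the coherence and $\varepsilon$ the failure probability. The weights enter only through $\mu$, one draw serves all signals, and recovery is exact for noiseless signals in the range.

The prior in that theorem is still finite dimensional: it lies in a subspace of dimension $k_d$ and is a finite union of cones. The proof is a union bound over the cones, and its authors point out that infinite dimensional hidden layers would break it. They also leave smooth activations and non-unitary operators open. Yet the usual function space decoders do have infinite dimensional hidden layers. In a coordinate network, such as the decoder of a Functional Autoencoder \cite{Bunker}, or in a Fourier Neural Operator \cite{FNO}, the activation is applied at each point of the domain. The range is then curved and in general spans an infinite dimensional space, even for ReLU.

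We study networks whose hidden layers are functions, with linear maps that are the sum of a pointwise part and a part of finite rank. Our contributions are the following.
\begin{itemize}
\item We extend the recovery theorem of \cite{APS} to these networks (Theorem~\ref{thm:main}). No weights and no signals are excluded, no Lipschitz constant appears, and the error has no additive floor. The rate \eqref{eq:old} is a special case, up to the absolute constant.
\item We show that the new sample complexity for ReLU hidden layers is optimal in the coherence, latent dimension, rank, depth, width and bandwidth together, whatever the sampling pattern and the decoder (Theorem~\ref{thm:lower}). In particular the rank restriction cannot be dropped.
\item We allow smooth activations. A sigmoid or $\tanh$ output does not change the rate. The same estimate settles the main open problem of \cite{SPY} for Gaussian measurements (Corollary~\ref{cor:gauss}). GELU, SiLU and other smooth hidden activations are covered at a polynomial rate.
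\item We treat bounded operators that need not be unitary (Corollary~\ref{cor:bal}), and we correct the coefficient of the tail term for non-admissible sampling.
\end{itemize}
For smooth hidden activations we do not obtain a logarithmic dependence on the width, and we do not claim that our rate is optimal in that case.

\subsection{Related work}

\textit{Coherence based sampling.}
The finite dimensional theory is due to Berk et al.\ \cite{Berk22,Berk23} and Adcock, Cardenas and Dexter \cite{CS4ML,ACD}; denoising is studied in \cite{PSSY}. The framework of \cite{ACD} already measures coherence on the difference set itself, allows non-isotropic measurements, and reduces recovery to an entropy integral for models in a finite dimensional subspace. Our probabilistic step is of the same kind and goes back to Rudelson and Vershynin \cite{RV}. Our main new ingredient is the entropy estimate.

\textit{Beyond piecewise linear priors.}
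For $L$-Lipschitz generators on a ball of radius $R$, net arguments give recovery up to an additive tolerance $\xi$ at a cost proportional to $k\log(LR/\xi)$. See \cite{Bora} for Gaussian measurements and DeLise and Dexter \cite[Theorem 3.6]{DD} for Fourier measurements. The distance estimates of Gajjar and Musco \cite{GM} also carry an additive error. Scott, Plan and Y{\i}lmaz \cite{SPY} proved exact recovery from Gaussian measurements for finite ReLU networks with a sigmoid output, for signals bounded away from $0$ and $1$. We share with them the idea of approximating increments in relative error. Najaf and Ongie \cite{NO} study a different exact recovery problem, in which a shallow coordinate network is fitted to low-pass Fourier data.

\textit{Counting and lower bounds.}
We use Dudley's random extraction argument \cite{Dudley}, a change of density as in \cite{BLM}, the idea of sample compression \cite{FW}, and submatrices of maximal volume \cite{GT}. For smooth hidden layers we follow Karpinski and Macintyre \cite{KM} in applying Khovanskii's bound \cite{Kh}. Lower bounds for generative priors without a coherence factor appear in \cite{KKP,LS}. Our construction also uses iterated tent maps, as in \cite{Tel}.

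\subsection{Structure of the paper}
Section~\ref{sec:setup} defines the model and states the results. Section~\ref{sec:examples} discusses concrete architectures. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Setup and Main Results}\label{sec:setup}

Let $(\Omega,\nu)$ be a $\sigma$-finite measure space. Signals belong to the real space $L^2(\Omega)$; complex or multichannel signals are handled by taking several copies of $\Omega$. The forward operator is a real-linear map $F\colon L^2(\Omega)\to\ell^2(\N;\mathbb C)$ with $\|F\|\le1$. A unitary operator is thus a particular isometry. The letters $C,c$ denote positive absolute constants, and $[m]=\{1,\dots,m\}$.

\begin{definition}[Functional Generative Network]\label{def:net}
Let $k,d,w\ge1$ and $r\ge0$ be integers, and let $Z\subseteq\R^k$ be nonempty. A $(k,d,w,r)$-functional generative network is a map $G\colon Z\to L^2(\Omega)$ defined by $v_0(t)=z$ and
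\begin{align*}
a_i(t)&=W^{(i)}(t)\,v_{i-1}(t)+(K^{(i)}v_{i-1})(t)+c^{(i)}(t,z), && i\in[d+1],\\
v_i(t)&=\sigma_i(a_i(t)), && i\in[d],\\
G(z)(t)&=\tau(a_{d+1}(t)).
\end{align*}
Each $v_i(t)$, $i\in[d]$, has at most $w$ real entries, and $a_{d+1}(t)$ is a scalar. The matrices $W^{(i)}(t)$ and the biases $c^{(i)}(t,z)$ are measurable in $t$, and the biases are affine in $z$. The $K^{(i)}$ are linear maps between spaces of measurable functions, and their ranks add up to at most $r$. Each $\sigma_i$ acts entrywise and is one of ReLU, GELU, SiLU, softplus, sigmoid and $\tanh$. The output activation $\tau$ is the identity, the sigmoid or $\tanh$.

We call $G$ \textbf{finite} if all $\sigma_i$ are ReLU, $\tau$ is the identity, $r=0$, $w\ge k$, and $W^{(i)},c^{(i)}$ do not depend on $t$ for $i\le d$.
\end{definition}

Here $\sig(x)=(1+e^{-x})^{-1}$ is the sigmoid, SiLU is $x\sig(x)$, softplus is $\log(1+e^x)$, and GELU is $x$ times the standard normal distribution function. The networks of \cite{APS}, written in real coordinates, are finite networks with $w=k_d$ on a countable $\Omega$. Throughout we set
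\[
n=k+r,\qquad \T=R(G)-R(G),
\]
and call the elements of $\T$ secants.

We keep the sampling model of \cite{APS}. Given a probability distribution $p$ on $\N$, draw $j_1,\dots,j_m$ independently from $p$ and put $(SDy)_i=y_{j_i}/\sqrt{p_{j_i}}$. Let $\hat I$ be the coordinate projection onto $\supp p$, and let $\hat I^\perp$ be its complement. From the data $b=SDFx_0+\eta$ we compute any $\hat x\in R(G)$ such that
\begin{equation}\label{eq:est}
\|SDF\hat x-b\|\le\inf_{x\in R(G)}\|SDFx-b\|+\hat\varepsilon .
\end{equation}

\subsection{Local Coherence and Effective Bandwidth}
Since $\T$ is no longer a finite union of cones, coherence is measured directly on secants.

\begin{definition}
The local coherences of $G$ and the coherence of $p$ are
\[
\alpha_j=\sup_{h\in\T\setminus\{0\}}\frac{|(Fh)_j|}{\|h\|},\qquad
\mu=\sup_{j\in\supp p}\frac{\alpha_j}{\sqrt{p_j}} .
\]
We assume $0<\mu<\infty$. The distribution $p$ is \textbf{admissible} if $p_j>0$ whenever $\alpha_j>0$.
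\end{definition}

For finite networks these quantities are at most those of \cite{APS}, where each cone is first replaced by its span. Every finitely supported $p$ has $\mu<\infty$. If $\alpha\in\ell^2$, the choice $p_j=\alpha_j^2/\|\alpha\|^2$ is admissible and gives $\mu=\|\alpha\|$.

\begin{definition}\label{def:ell}
For $\beta\in(0,1]$, the effective bandwidth $\ell=\ell(\beta)$ is the least positive integer for which some $I_1\subseteq\supp p$ with $|I_1|\le\ell$ satisfies
\[
\sum_{j\in\supp p\setminus I_1}\alpha_j^2\le\beta^2/8 .
\]
\end{definition}

It is finite because $\sum_{j\in\supp p}\alpha_j^2\le\mu^2$, and it is at most $|\supp p|$. If $\alpha_j\le Aj^{-a}$ with $a>1/2$, then $\log\ell=O_a(\log(2+A/\beta))$.

\subsection{Recovery Guarantees}
The complexity of the network is measured by
\begin{equation}\label{eq:H}
H=\begin{cases}
kd\log(2ew/k) & \text{if $G$ is finite},\\
nd\log(2w)+n\log(\ell/\beta) & \text{if all $\sigma_i$ are ReLU, with any $\tau$},\\
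(nwd)^2+n\log(\ell/\beta) & \text{in general}.
\end{cases}
\end{equation}
Any line that applies may be used.

\begin{theorem}\label{thm:main}
Let $G$ be a $(k,d,w,r)$-functional generative network and let $F$ be an isometry. Let $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m\ge C\,\frac{\mu^2}{\beta^2}\Big[H+\log\frac1\varepsilon\Big].
\end{equation}
With probability at least $1-\varepsilon$, the following holds for all $x_0\in L^2(\Omega)$, $x_*\in R(G)$, $\eta\in\mathbb C^m$ and all $\hat x$ satisfying \eqref{eq:est}. Set $x^\perp=x_0-x_*$ and
\[
\mathcal E=\sqrt{\frac2m}\Big[2\|SDFx^\perp\|+2\|\eta\|+\hat\varepsilon\Big].
\]
If $p$ is admissible, in which case one may take $\beta=1$, then
\begin{equation}\label{eq:adm}
\|\hat x-x_0\|\le\|x^\perp\|+\mathcal E .
\end{equation}
For arbitrary $p$ and $\beta<1$,
\begin{equation}\label{eq:tail}
\|\hat x-x_0\|\le\|x^\perp\|+\mathcal E+\frac{\|\hat I^\perp F(\hat x-x_*)\|}{\sqrt{1-\beta^2}} .
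\end{equation}
\end{theorem}

When $x_*$ is a point of $R(G)$ nearest to $x_0$, the bound \eqref{eq:adm} is exactly that of \cite{APS}. The first line of \eqref{eq:H} gives back \eqref{eq:old} up to the constant. In the second line, the bandwidth enters through an additive term that is not multiplied by the depth.

\begin{remark}
In \cite{APS} the tail term is stated with coefficient $1$. Ours can be taken arbitrarily close to $1$, but the value $1$ itself fails. Take $F$ to be the identity, $R(G)$ the line through $u=(a,\sqrt{1-a^2},0,\dots)$, and $p=(a^2,0,1-a^2,0,\dots)$, where $0<a<1$. Then $\mu=1$. With probability at least $1-ma^2$ the index $1$ is never drawn, and $\hat x=u$ fits the noiseless data of $x_0=0$ exactly. The error is $1$, whereas the tail is $\sqrt{1-a^2}$.
\end{remark}

\subsubsection{The Balancing Property}
To remove the tail term we use a balancing property, in the spirit of \cite{AH,APS}. Stated on secants, it makes sense for non-unitary operators too.

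\begin{corollary}\label{cor:bal}
Let $\|F\|\le1$ and suppose that $\|\hat IFh\|\ge\beta\|h\|$ for all $h\in\T$. If \eqref{eq:m} holds, then with probability at least $1-\varepsilon$, for all $x_0,x_*,\eta,\hat x$ as in Theorem~\ref{thm:main},
\[
\|\hat x-x_0\|\le\|x^\perp\|+\mathcal E/\beta .
\]
\end{corollary}

\subsubsection{Gaussian Measurements}
The guarantee of \cite{SPY} for a sigmoid output covers signals with entries in $[\delta,1-\delta]$, and its sample complexity contains the term $k\log(1+\log(1/\delta))$. That paper asks whether the restricted isometry property holds on all secants, at a rate competitive with the piecewise linear case. It does.

\begin{corollary}\label{cor:gauss}
Let $G\colon\R^k\to\R^N$, $N\ge k$, be a feedforward ReLU network with hidden widths $k_1,\dots,k_d\ge k$, arbitrary weights and biases, and a sigmoid output. Let $A\in\R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, with
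\[
m\ge C\Big[k\sum_{i=1}^d\log\frac{ek_i}{k}+k\log(2N)+\log\frac1\varepsilon\Big].
\]
With probability at least $1-\varepsilon$, we have $\frac12\|h\|\le\|Ah\|\le\frac32\|h\|$ for all $h\in R(G)-R(G)$.
\end{corollary}

For $N\ge k^2$ this is the order given by piece counting when the output activation is a ReLU.

\subsection{Optimality}
The second line of \eqref{eq:H} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $r\ge0$, $d\ge4$, $w\ge5$ and $B\ge1$ be integers with $n=k+r\ge2$, and let $\ell_0\ge(2Bnd\log_2w)^2$. There are an isometry $F$ and a $(k,d,w,r)$-functional generative network, with ReLU hidden layers, identity output and a finite latent set $Z$, such that:
\begin{enumerate}
\item $\|\alpha\|^2\le20B$, and at most $\ell_0$ of the $\alpha_j$ are nonzero;
\item for every $J\subset\N$ with $|J|<cBn(d\log w+\log\ell_0)$, there are distinct $x,x'\in R(G)$ such that $Fx$ and $Fx'$ agree on $J$.
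\end{enumerate}
\end{theorem}

For this network $p_j\propto\alpha_j^2$ gives $\mu^2\le20B$ and $\ell\le\ell_0$. So Theorem~\ref{thm:main}, with $\beta=1$ and $\varepsilon=1/2$, matches the lower bound up to a constant. Letting $r$ grow shows that, for unrestricted linear maps between hidden layers, no bound that depends only on $\mu,k,d,w$ and a power of $\log\ell$ can hold.

\section{Examples}\label{sec:examples}

\subsection{Coordinate networks and neural operators}
The decoder of a Functional Autoencoder \cite{Bunker} feeds the latent code and an encoding of the point $t$ to one multilayer perceptron. This is Definition~\ref{def:net} with $r=0$ and the encoding absorbed in $c^{(1)}$. Theorem~\ref{thm:main} covers both the original GELU version and the ReLU version used in the experiments of \cite{APS}. In a Fourier Neural Operator \cite{FNO}, $W^{(i)}$ is constant and $K^{(i)}$ is a Fourier multiplier on finitely many modes, so it has finite rank.

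\subsection{An infinite dimensional range with bounded coherence}
On the circle let $G(z)(t)=\relu(z_1\cos t+z_2\sin t)$, and let $F$ give the Fourier coefficients, indexed by $\mathbb Z$. The kinks of $G(z)$ move with $z$, so the range spans an infinite dimensional space. The identity $G(z)(t)-G(z)(t+\pi)=z_1\cos t+z_2\sin t$ gives $\|G(z)-G(z')\|\ge c|z-z'|$. The $j$-th coefficient of $G(z)$ is $\gamma_j|z|e^{-\mathrm ij\arg z}$ with $|\gamma_j|\le C/(1+j^2)$, and so it is $C/(1+|j|)$-Lipschitz in $z$. Hence $\alpha_j\le C/(1+|j|)$. For $p_j\propto(1+|j|)^{-2}$, both $\mu$ and $\ell(1)$ are bounded by absolute constants.

\subsection{A coherence bound for all weights}
Let $\Omega=[0,1]$, let $F$ again give the Fourier coefficients, and let $G(z)(t)$ be an ordinary ReLU network in $(z,t)$. Each $G(z)$ is affine on at most $P\le(w+1)^d$ intervals. If $h$ is affine on an interval $E$ and $j\ne0$, then Cauchy--Schwarz and integration by parts give
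\[
\Big|\int_Eh(t)e^{-2\pi\mathrm ijt}dt\Big|\le C\|h\|_{L^2(E)}\min\big\{|E|^{1/2},|E|^{-1/2}|j|^{-1}\big\}\le C|j|^{-1/2}\|h\|_{L^2(E)} .
\]
Summing over the pieces of a secant yields $\alpha_j^2\le CP/(1+|j|)$. Take $N\ge2$ and $p_j\propto(1+|j|)^{-1}$ for $|j|\le N$. Then $\mu^2\le CP\log N$ and $\ell\le2N+1$. For a fixed architecture and fixed $\varepsilon$, \eqref{eq:tail} with $\beta=1/2$ therefore holds with $O(\log^2N)$ samples, and its tail involves only the frequencies above $N$.

\section{Proofs}\label{sec:proofs}
Write $\Pk(Y,\|\cdot\|,\delta)$ for the supremum of the cardinalities of the subsets of $Y$ whose pairwise distances exceed $\delta$. We always take $\delta\in(0,1]$. The \emph{pattern} of real functions $f_1,\dots,f_N$ at a point is the vector of indicators of $f_i>0$. We use two standard facts \cite{AB,Ver}.
\begin{itemize}
\item[(F1)] A subset of the unit ball of a seminorm on a $q$-dimensional real space has packing number at most $(3/\delta)^q$.
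\item[(F2)] Any $N$ affine functions on $\R^q$ have at most $\sum_{i\le q}\binom Ni$ patterns. This is at most $(N+1)^q$, and at most $(eN/q)^q$ if $N\ge q$.
\end{itemize}

\subsection{Entropy of the secants}
We first remove the nonlocal terms. Fix a basis of the range of each $K^{(i)}$. Let $\theta(z)\in\R^n$ consist of $z$ and the coefficients of all the $K^{(i)}v_{i-1}$, padded with zeros if needed. Treating these coefficients as free inputs, we can write
\[
G(z)(t)=\tau\big(\Psi_t(\theta(z))\big).
\]
For each $t$, the function $\Psi_t\colon\R^n\to\R$ is an ordinary network with $d$ hidden layers of at most $w$ neurons, in which each layer also receives an affine function of $\theta$. We use this formula to define signals at every point. Nothing about the map $z\mapsto\theta(z)$ will be needed.

The first lemma counts linear pieces on $M$ points. Applying (F2) layer by layer would give a factor $M^{nd}$; we need $M^n$.

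\begin{lemma}\label{lem:pieces}
Suppose that all $\sigma_i$ are ReLU, and let $t_1,\dots,t_M\in\Omega$. There is a family of at most $(Mwd+1)^n(ew)^{nd}$ affine maps $\R^n\to\R^M$ such that, at each $\theta$, the vector $(\Psi_{t_i}(\theta))_{i\in[M]}$ is the value of one of them.
\end{lemma}
\begin{proof}
It suffices to count the patterns of the at most $Mwd$ hidden preactivations. First consider at most $n$ of the points. Once the patterns of the earlier layers are fixed, the at most $nw$ preactivations of the next layer are affine in $\theta$. By (F2), these points have at most $(ew)^{nd}$ joint patterns.

Now let $\omega$ be a pattern that occurs on all $M$ points. For a neuron $u$, let $a_u^\omega$ be the affine function obtained from its preactivation by freezing the earlier neurons according to $\omega$. It depends only on the part of $\omega$ at the point to which $u$ belongs. There are finitely many patterns, so we can fix one $\gamma>0$ for which all the polyhedra
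\[
Q_\omega=\{\theta:\ a_u^\omega(\theta)\ge\gamma\text{ if }\omega_u=1,\quad a_u^\omega(\theta)\le0\text{ if }\omega_u=0\}
\]
are nonempty. By induction on the layers, every point of $Q_\omega$ has pattern $\omega$. Thus the point $\theta_\omega$ of least Euclidean norm in $Q_\omega$ determines $\omega$.

The point $\theta_\omega$ also has least norm in the affine subspace defined by the constraints that are tight at $\theta_\omega$. That subspace is defined by at most $n$ of them. So $\omega$ is determined by a set of at most $n$ neurons, together with the joint pattern at the points to which they belong. There are at most $(Mwd+1)^n$ such sets, and at most $(ew)^{nd}$ joint patterns for each.
\end{proof}

Next we treat the output activation on one pair of pieces. Saturation rescales the coordinates of a secant by factors of unbounded ratio. A basis of maximal volume reduces these factors to bounded quantities.

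\begin{lemma}\label{lem:tanh}
Let $\tau$ be the identity, the sigmoid or $\tanh$. For $i\in[M]$, let $a_i,a_i'$ be affine functions on $\R^q$ and let $\rho_i>0$. Then the set
\[
Y=\Big\{\big(\lambda\rho_i[\tau(a_i(\xi))-\tau(a_i'(\xi))]\big)_{i\in[M]}:\ \xi\in\R^q,\ \lambda>0\Big\}\cap[-1,1]^M
\]
satisfies $\Pk(Y,\|\cdot\|_\infty,\delta)\le(2Mq/\delta)^{Cq}$.
\end{lemma}
\begin{proof}
For the identity use (F1). Since $2\sig(x)=1+\tanh(x/2)$, it remains to treat $\tanh$. Let $\chi(x)=\max(-1,\min(x,1))$, and define continuous functions $u,v$ by $\sinh x=\chi(x)e^{u(x)}$ and $\cosh x=e^{v(x)}$. Then
\[
\tanh a-\tanh a'=\frac{\sinh(a-a')}{\cosh a\cosh a'}=\chi(a-a')\,e^{u(a-a')-v(a)-v(a')} .
\]
The functions $u(x)-|x|$ and $v(x)-|x|$ are Lipschitz on $[-1,1]$ and equal $\log\frac{1\mp e^{-2|x|}}2$ outside it. So they have bounded variation on $\R$. Put $\gamma=\delta/(14q)$. We can split $\R$ into at most $C/\gamma$ intervals, open on the left and closed on the right, on each of which $\chi$ is affine and $u,v$ are within $\gamma$ of affine functions. For each $y\in Y$ choose parameters $(\xi,\lambda)$ and record four items.

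\emph{(a) The intervals containing the numbers $a_i(\xi)$, $a_i'(\xi)$ and $a_i(\xi)-a_i'(\xi)$.} By (F2) there are at most $(CM/\gamma)^q$ possibilities. This item determines affine functions $g_i,l_i$ such that
\[
y_i=e^{\epsilon_i}\tilde y_i,\qquad \tilde y_i=\lambda e^{g_i(\xi)}l_i(\xi),\qquad|\epsilon_i|\le3\gamma .
\]
In particular $\|y-\tilde y\|_\infty\le4\gamma$ and $\|\tilde y\|_\infty\le2$. Let the columns of $U$ be a basis of the span of $\{(l_i(\xi))_i:\xi\in\R^q\}$. There are $q'\le q+1$ of them. If $q'=0$ then $y=0$ and nothing more is recorded. Otherwise $\tilde y$ lies in the column space of $E_\xi U$, where $E_\xi=\diag(e^{g_i(\xi)})$.

\emph{(b) A set $J$ of $q'$ rows that maximizes $|\det(E_\xi U)_J|$.} There are at most $M^{q+1}$ possibilities. We have $\tilde y=T\tilde y_J$ with $T=E_\xi U\,((E_\xi U)_J)^{-1}$. By Cramer's rule and maximality, $|T_{ij}|\le1$. Moreover
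\[
T_{ij}=(UU_J^{-1})_{ij}\,e^{g_i(\xi)-g_j(\xi)},\qquad i\in[M],\ j\in J,
\]
and the first factor is determined by (a) and (b).

\emph{(c) Which of the inequalities $|T_{ij}|>s\gamma$ hold, for integers $1\le s\le1/\gamma$.} After taking logarithms, each is either an affine inequality in $\xi$ or always false. By (F2) there are at most $(M(q+1)/\gamma+1)^q$ possibilities. This item determines each entry of $T$ to within $\gamma$.

\emph{(d) The cube of a grid of side $\gamma$ that contains $\tilde y_J$.} There are at most $(5/\gamma)^{q+1}$ possibilities.

Two vectors of $Y$ with the same record are at distance at most $8\gamma+3(q+1)\gamma\le\delta$. The packing number is therefore at most the number of records.
\end{proof}

For smooth hidden layers we need two known results. Analytic functions $g_1,\dots,g_s$ on $\R^q$ form a \emph{Pfaffian chain of degree $\Delta$} if each partial derivative of $g_i$ is a polynomial of degree at most $\Delta$ in the variables and $g_1,\dots,g_i$.

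\begin{lemma}[{\cite{KM}, \cite[Theorem 7.6]{AB}; \cite{Kh}, \cite[Corollary 3.3]{GV}}]\label{lem:known}
\leavevmode
\begin{enumerate}
\item Let $f_1,\dots,f_N$ be smooth on $\R^q$. Suppose that every joint level set of at most $q$ of them has at most $B\ge1$ connected components. Then they have at most $B(2N+1)^q$ patterns.
\item Given a Pfaffian chain of length $s$ and degree $\Delta$ on $\R^q$, the common zero set of finitely many polynomials of degree at most $\Delta$ in the variables and the chain has at most $2^{s^2+1}(4q\Delta)^{q+s}$ connected components.
\end{enumerate}
\end{lemma}

Put $\Gamma=nd\log(2w)$ if all $\sigma_i$ are ReLU, and $\Gamma=(nwd)^2$ otherwise.

\begin{lemma}\label{lem:trace}
Let $t_1,\dots,t_M\in\Omega$ and $\rho_1,\dots,\rho_M>0$. The set
$Y=\{(\lambda\rho_ih(t_i))_{i\in[M]}:h\in\T,\ \lambda>0\}\cap[-1,1]^M$ satisfies
\[
\log\Pk(Y,\|\cdot\|_\infty,\delta)\le C\big[\Gamma+n\log(2Mn/\delta)\big].
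\]
\end{lemma}
\begin{proof}
In the ReLU case, apply Lemma~\ref{lem:tanh} with $\xi=(\theta,\theta')\in\R^{2n}$ to each pair of affine maps from Lemma~\ref{lem:pieces}, and add the packing numbers.

In the general case let $q=2n+1$, and consider the following functions of $(\theta,\theta',\lambda)\in\R^q$:
\begin{equation}\label{eq:tests}
\lambda\rho_i\big[\tau(\Psi_{t_i}(\theta))-\tau(\Psi_{t_i}(\theta'))\big]-y,\qquad i\in[M],\quad y\in\delta\mathbb Z\cap[-1,1].
\end{equation}
There are at most $3M/\delta$ of them. Take a finite subset of $Y$ with pairwise distances above $\delta$, and choose parameters for its elements. For any two elements, some function \eqref{eq:tests} is strictly positive at one and strictly negative at the other. This persists if each ReLU is replaced by $\gamma\log(1+e^{x/\gamma})$ with $\gamma$ small enough, which is a softplus with rescaled weights. So it suffices to count the patterns of \eqref{eq:tests} when all activations are smooth.

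Any $q$ of these functions involve at most $2q(wd+1)$ neurons. List them layer by layer. To a GELU neuron with preactivation $a$, attach $e^{-a^2/2}$ and the normal distribution function at $a$. To a sigmoid, SiLU or softplus neuron attach $\sig(a)$ and $\log(1+e^a)$. To a $\tanh$ neuron attach $\tanh a$.

By induction, a preactivation $a$ in layer $i$ is a polynomial of degree at most $i$ in the variables and the functions attached to earlier layers. The derivative of the activation at $a$ has degree at most $i+2$ once the functions attached to that neuron are included. By the chain rule, the attached functions form a Pfaffian chain of length $s\le4q(wd+1)$ and degree at most $Cd^2$. The functions \eqref{eq:tests} are polynomials of degree at most $d+2$ in the variables and this chain. Part (2) of Lemma~\ref{lem:known} allows us to apply part (1) with $\log B\le C(nwd)^2$, and the claim follows.
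\end{proof}

We now pass from point values to the measured coefficients. For $I\subseteq\supp p$ let $P_I$ be the coordinate projection onto $I$, and define
\[
\K=\{\lambda h:\ h\in\T,\ \lambda>0,\ \|\lambda h\|\le1\},\qquad
\|x\|_I=\sup_{j\in I}\frac{|(Fx)_j|}{\mu\sqrt{p_j}} .
\]
By the definition of $\mu$, we have $\|x\|_I\le1$ on $\K$. So $\|\cdot\|_I$ is a seminorm on the span of $\K$.

\begin{lemma}\label{lem:entropy}
Let $I\subseteq\supp p$ be nonempty, with $|I|\le\ell$ and $\alpha_j^2\ge\beta^2/(8\ell)$ for all $j\in I$. Then
\[
\log\Pk(\K,\|\cdot\|_I,\delta)\le C\Big[\Gamma+n\log\frac{2\ell}{\beta\delta}\Big].
\]
\end{lemma}
\begin{proof}
If $\ell<n$, apply (F1) in $\mathbb C^I$. So assume $n\le\ell$.

Write $(Fx)_j=\int xf_j\,d\nu$. The real and imaginary parts of $f_j$ have norm at most $1$. Hence $\phi=(\sum_{j\in I}|f_j|^2)^{1/2}$ satisfies $0<\|\phi\|^2\le2\ell$. Define the probability measure $d\pi=\phi^2d\nu/\|\phi\|^2$, and put $\tilde x=\|\phi\|x/\phi$ on $\{\phi>0\}$. Then
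\[
\|\tilde x\|_{L^2(\pi)}\le\|x\|,\qquad
\|x\|_I\le\frac{\sqrt{8\ell}}\beta\int|x|\phi\,d\nu\le\frac{4\ell}\beta\|\tilde x\|_{L^1(\pi)},
\]
where we used $\mu\sqrt{p_j}\ge\alpha_j$.

Let $x_1,\dots,x_P\in\K$ have pairwise distances above $\delta$, and set $s=\beta\delta/(4\ell)$. For $g=\tilde x_a-\tilde x_{a'}$ with $a\ne a'$, Cauchy--Schwarz gives
\[
s<\|g\|_{L^1(\pi)}\le s/2+2\,\pi(|g|>s/2)^{1/2},
\]
so $\pi(|g|>s/2)\ge s^2/16$. Put $\Lambda=\log(2P)$, and draw $M=\lceil32\Lambda/s^2\rceil$ independent points $t_i$ from $\pi$. The probability that some pair differs by at most $s/2$ at all these points is at most $\binom P2e^{-Ms^2/16}\le1/8$. By Markov's inequality, $\sum_{a,i}\tilde x_a(t_i)^2\le2PM$ with probability at least $1/2$.

Fix points that separate all pairs and satisfy the last bound. At least $P/2$ of the functions obey $\max_i|\tilde x_a(t_i)|\le2\sqrt M$. Apply Lemma~\ref{lem:trace} to them, with $\rho_i=\|\phi\|/(2\sqrt M\phi(t_i))$ and separation $s/(4\sqrt M)$. Since $M\le34\Lambda/s^2$, we obtain
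\[
\Lambda\le C\big[\Gamma+n\log(2n/s)+n\log(1+\Lambda)\big].
\]
The inequality $A\log(1+\Lambda)\le(1+\Lambda)/2+A\log(2A)$, with $A=Cn$, absorbs the last term. Thus $\Lambda\le C[\Gamma+n\log(2n/s)]$, and $n\le\ell$ finishes the proof.
\end{proof}

\subsection{Generalized Restricted Isometry Property}
Recovery requires only the lower half of the restricted isometry property. We derive it from the entropy bound by symmetrization and chaining.

\begin{lemma}\label{lem:sampling}
Let $I\subseteq\supp p$, $\beta\in(0,1]$ and $H_0\ge1$. Suppose that $\log\Pk(\K,\|\cdot\|_I,\delta)\le H_0\log(e/\delta)$ for all $\delta\in(0,1]$, and that $m\ge C(\mu/\beta)^2[H_0+\log(1/\varepsilon)]$. With probability at least $1-\varepsilon$,
\[
\frac1m\|SDFh\|^2\ge\frac23\|P_IFh\|^2\quad\text{for all $h\in\T$ with }\|P_IFh\|\ge\beta\|h\| .
\]
\end{lemma}
\begin{proof}
By homogeneity it suffices to consider $\K'=\{x\in\K:\|P_IFx\|=\beta\}$. Put $\bar\mu=\mu/\beta$. Let $u_x(j)=|(Fx)_j|/(\beta\sqrt{p_j})$ for $j\in I$, and $u_x(j)=0$ otherwise. For $x\in\K'$ we have $0\le u_x\le\bar\mu$ and $\sum_jp_ju_x(j)^2=1$. Also $|u_x-u_{x'}|\le\bar\mu\|x-x'\|_I$ for all $x,x'\in\K$.

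If the conclusion fails, some $x\in\K'$ has $\sum_iu_x(j_i)^2<2m/3$. Let $(j_i')$ be an independent copy of the sample. For this $x$, Chebyshev's inequality gives $|\sum_iu_x(j_i')^2-m|\le m/6$ with probability at least $1-36\bar\mu^2/m\ge1/2$. So the failure probability is at most twice the probability that some $x\in\K'$ satisfies
\[
\sum_i\big[u_x(j_i')^2-u_x(j_i)^2\big]>\frac m6,\qquad
\sum_i\big[u_x(j_i')^2+u_x(j_i)^2\big]\le2m .
\]
Exchanging $j_i$ and $j_i'$ preserves the joint law and the second condition. We may therefore replace the first sum by $X_x=\sum_i\epsilon_i[u_x(j_i')^2-u_x(j_i)^2]$, with independent random signs $\epsilon_i$.

Condition on the indices. Let $\K''$ consist of $0$ and the points of $\K'$ that satisfy the second condition. For $x,x'\in\K''$, factoring the differences of squares shows that the coefficient vector of $X_x-X_{x'}$ has Euclidean norm at most $4\bar\mu\sqrt m\,\|x-x'\|_I$. So $X$ has subgaussian increments for this metric, and $X_0=0$. The $\|\cdot\|_I$-diameter of $\K''$ is at most $2$. By the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver}, with probability at least $1-\varepsilon/2$,
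\[
\sup_{x\in\K''}|X_x|\le C\bar\mu\sqrt m\Big[\int_0^1\sqrt{H_0\log(e/\delta)}\,d\delta+\sqrt{\log(4/\varepsilon)}\Big].
\]
By the assumption on $m$, the right side is at most $m/6$.
\end{proof}

\begin{theorem}[One-sided Gen-RIP]\label{thm:rip}
Let $G$ be a functional generative network, let $\|F\|\le1$, and assume \eqref{eq:m}. With probability at least $1-\varepsilon$,
\[
\frac1m\|SDFh\|^2\ge\frac12\|\hat IFh\|^2\quad\text{for all $h\in\T$ with }\|\hat IFh\|\ge\beta\|h\| .
\]
\end{theorem}
\begin{proof}
Suppose first that $G$ is finite. By (F2) it has at most $(ew/k)^{kd}$ affine pieces. So $\K$ is a union of at most $(ew/k)^{2kd}$ sets, each spanning a space of dimension at most $2k+1$. By (F1), Lemma~\ref{lem:sampling} applies with $I=\supp p$ and $H_0=CH$.

For the other two lines of \eqref{eq:H}, take $I_1$ from Definition~\ref{def:ell} and let $I=\{j\in I_1:\alpha_j^2\ge\beta^2/(8\ell)\}$. The sum of $\alpha_j^2$ over $\supp p\setminus I$ is at most $\beta^2/4$. If $h\in\T$ and $\|\hat IFh\|\ge\beta\|h\|$, it follows that
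\[
\|P_IFh\|^2\ge\|\hat IFh\|^2-\frac{\beta^2}4\|h\|^2\ge\frac34\|\hat IFh\|^2\ge\frac{\beta^2}{4}\|h\|^2 .
\]
If $I$ is empty, this forces $h=0$. Otherwise Lemma~\ref{lem:entropy} allows us to apply Lemma~\ref{lem:sampling} with $H_0=CH$ and with $\beta/2$ in place of $\beta$. The resulting constant is $\frac23\cdot\frac34=\frac12$.
\end{proof}

\subsection{Recovery bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bal}]
Work on the event of Theorem~\ref{thm:rip}. Let $h=\hat x-x_*\in\T$, so that $\|\hat x-x_0\|\le\|x^\perp\|+\|h\|$. By \eqref{eq:est},
\[
\|SDFh\|\le\|SDF\hat x-b\|+\|SDFx_*-b\|\le2\|SDFx^\perp\|+2\|\eta\|+\hat\varepsilon .
\]
Hence
\begin{equation}\label{eq:alt}
\|\hat IFh\|\ge\beta\|h\|\quad\Longrightarrow\quad\|\hat IFh\|\le\mathcal E .
\end{equation}
Under the balancing property this gives $\|h\|\le\mathcal E/\beta$, which proves the corollary.

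Now let $F$ be an isometry. If $p$ is admissible, then $\|\hat IFh\|=\|h\|$ and \eqref{eq:alt} gives \eqref{eq:adm}. For general $p$ there are two cases. If the premise of \eqref{eq:alt} holds, then $\|h\|\le\mathcal E+\|\hat I^\perp Fh\|$. If it fails, then $\|\hat I^\perp Fh\|^2>(1-\beta^2)\|h\|^2$. Both cases give \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By (F2), the network before the sigmoid has at most $\prod_i(ek_i/k)^k$ affine pieces. Let $Y\subset[-1,1]^N$ be the set of nonzero secants normalized in the Euclidean norm. Apply Lemma~\ref{lem:tanh} to each pair of pieces, with $M=N$, $q=2k$, $\rho_i=1$ and separation $\delta/\sqrt N$. This gives
\[
\log\Pk(Y,\|\cdot\|_2,\delta)\le2k\sum_i\log\frac{ek_i}k+Ck\log\frac{2N}\delta .
\]
By Dudley's inequality, the Gaussian width $\mathsf w$ of $Y=-Y$ satisfies $\mathsf w^2\le Ck[\sum_i\log(ek_i/k)+\log(2N)]$. The matrix deviation inequality \cite{LMPV} states that
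$\sup_{y\in Y}|\|Ay\|-1|\le C(\mathsf w+\sqrt{\log(2/\varepsilon)})/\sqrt m$ with probability at least $1-\varepsilon$. This is at most $1/2$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use one construction with two choices of an alphabet size $N$ and a length $L$:
\begin{itemize}
\item[(A)] $N=2$ and $L=(d-3)\lfloor\log_2w\rfloor$;
\item[(B)] $N$ is the largest power of two not exceeding $\ell_0/(Bn)$, and $L=1$.
\end{itemize}
Put $q=(n-1)L$. In both cases $BqN\le\ell_0$, and in case (B) we have $N\ge\sqrt{\ell_0}$. So one of the two choices satisfies $q\log_2N\ge cn(d\log w+\log\ell_0)$. Fix that choice.

\emph{The signals.} A Hamming ball of radius $q/10$ in $[N]^q$ has at most $2^{0.47q}N^{q/10}\le N^{2q/3}$ elements. Greedy selection gives a set $\mathcal C\subseteq[N]^q$ of at least $N^{q/3}$ words with pairwise distances at least $q/10$. For $u\in[B]$ and $\omega\in\mathcal C$, let $x_{u,\omega}$ be the indicator function of
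\[
\{(u,a,\omega_a):a\in[q]\}\subset\Omega_0=[B]\times[q]\times[N].
\]
Let $\Omega$ consist of $\Omega_0$ and the auxiliary points $0,\dots,B|\mathcal C|-1$, with counting measure. All signals vanish at the auxiliary points. Let $F$ act on $\Omega_0$ as the normalized Hadamard matrix in the last index, and as the identity on the auxiliary points.

Distinct signals have squared distance at least $q/5$. The entries of $Fx_{u,\omega}$ are $\pm N^{-1/2}$ in block $u$ and zero elsewhere. Thus $\alpha_j^2\le20/(qN)$ for $BqN$ indices, and $\alpha_j=0$ for the others. This proves (1).

If $|J|<\frac13Bq\log_2N$, some block $u$ contains fewer than $\frac13q\log_2N$ indices of $J$. The restriction of $Fx_{u,\omega}$ to $J$ then takes fewer than $N^{q/3}$ values as $\omega$ varies, so two words give the same value. This proves (2).

\emph{The network.} It remains to realize these signals as $R(G)$. Cut $\omega$ into $n-1$ strings of length $L$, and encode the $i$-th string by a number $\theta_i\ge0$. In case (B), $\theta_i$ is the symbol itself. In case (A), let $\psi(x)=\min(2x,2-2x)$. Choose $\theta_i\in(0,1)$ so that, for $l\in[L]$, the iterate $\psi^{l-1}(\theta_i)$ is below $1/2$ if the $l$-th symbol is $1$ and above $1/2$ if it is $2$. This is possible because $\psi$ maps each open half of $(0,1)$ onto $(0,1)$.

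Number the pairs $(u,\omega)$ from $1$ to $B|\mathcal C|$, block by block. The latent code of $x_{u,\omega}$ is $z=(z_1,\theta_1,\dots,\theta_{k-1})$, where $z_1$ is the number of the pair. Let $Z$ be the set of these codes.

At the auxiliary point $t$, the first layer computes $\relu(z_1-t)$ and the output weights are zero. These functions of $z_1$ form a triangular basis of the functions on $[B|\mathcal C|]$. So the remaining $r$ numbers $\theta_k,\dots,\theta_{n-1}$ are linear functionals of $v_1$. The bias $c^{(2)}$ and an operator $K^{(2)}$ of rank at most $r$ can therefore supply any $\theta_i$ to the second layer at any point.

Consider a point $(u',a,y)\in\Omega_0$, where $a$ is the $l$-th position of the $i$-th string. Layers $2,\dots,d-2$ compute $\psi^{l-1}(\theta_i)$. They suffice because $\psi^s$ is, on $[0,1]$, a linear combination of $2^s$ ReLUs of affine functions, and one ReLU passes on a nonnegative number. Only finitely many values occur, so three neurons of layer $d-1$ produce the indicator $\iota$ of $\omega_a=y$, by a hat function or a steep ramp. Two more neurons of that layer produce the distance $\kappa$ from $z_1$ to the interval of numbers assigned to block $u'$. Then $\kappa=0$ if $u'=u$, and $\kappa\ge1$ otherwise. Layer $d$ outputs $\relu(\iota-\kappa)=x_{u,\omega}(u',a,y)$.
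\end{proof}

\section{Conclusions}\label{sec:concl}
Exact and uniform recovery from coherence based samples does not require a finite dimensional prior. For ReLU networks with function valued hidden layers, the passage to infinite dimensions has two costs. The rank of the nonlocal part is added to the latent dimension, and the logarithm of the bandwidth is added to $d\log w$. Both costs are necessary in the worst case.

Some questions remain. For smooth hidden activations our bound is quadratic in $nwd$, so it is informative only when the range spans a space of larger dimension, as it typically does for coordinate networks. We do not know whether a logarithmic dependence on the width holds for all weights. Our lower bound uses a finite latent set, and we have not shown the same optimality for $Z=\R^k$. Finally, as in \cite{APS}, the results concern approximate minimizers of a nonconvex problem and do not provide an efficient way to find them.

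\end{document}
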